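# A Gittins Type Index Theorem for Randomly Evolving Graphs That Need Not Terminate

Claude

*Autonomous unpublished manuscript*

**Summary.** A Decision Maker (DM) tests independent trials one at a time. A test pays a reward and either terminates the process or replaces the trial by a random finite set of new ones. Presman and Sonin proved that an index strategy is optimal when there are finitely many potential trials. We treat infinite forests with arbitrary Borel types, without discounting and without assuming that testing ever ends. The index must then be changed so that an endless run counts as a termination. Assuming only that expected positive rewards are finite, we find the value, prove that priority rules are $\varepsilon$-optimal, and compute the exact loss of every index strategy. Under an integrability condition which includes bounded reward-to-risk ratios, an index strategy is optimal if and only if it leaves no trial of positive index waiting forever. If every trial is risky or costly, there are no other optimal strategies.

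*Key words:* Markov Decision Process, Branching Bandit, Gittins Index, Priority Rule, Total Reward.

## 1 Introduction

This paper has two aims. The first is to remove finiteness from the index theorem of Presman and Sonin [10], without replacing it by a condition that forces the process to end. The second is to determine when the conclusion of that theorem survives.

In [10] the trials are the edges of a finite forest, and the index of an edge $e$ is

$$\alpha(e)=\sup_\pi \frac{R^\pi(e)}{Q^\pi(e)}. \tag{1}$$

Here $\pi$ tests $e$ and then some of its descendants, $R^\pi$ is the expected reward, and $Q^\pi$ is the probability of termination. Testing an available edge of largest index is optimal both when the DM may quit (Problem A) and when she may not (Problem B). The last section of [10] proposes to reach infinite forests by a limit of finite ones, for instance when the ratios of reward to termination probability are bounded.

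Bounded ratios are not enough, for two reasons. An index strategy may spend all its time on one branch while a profitable edge waits elsewhere. Also, the limit of the finite-forest indices may be the wrong index, even when an optimal strategy exists. We remove the second difficulty by reading $Q^\pi$ as the probability of *never quitting*. We then compute the exact cost of the first.

Several tools are borrowed. The retirement reward and the product formula for the value are due to Whittle [16], and Keller and Oldale [8] used them for discounted branching bandits. Describing the value through the smallest index on a path goes back to Weber [14]; see Zhang [17] for finite trees. Splitting a loss into one-step gaps and a term at infinity follows Dubins and Savage [4]. What is new here is the boundary condition at infinity, the index it produces, and the identification of the term at infinity.

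Section 2 reviews earlier models. Section 3 states our results, and Section 4 illustrates them. Section 5 contains auxiliary lemmas, one of which is proved in the Appendix. Section 6 proves the theorems, and Section 7 relates our index to the classical one.

## 2 Models in which testing comes to an end

Mitten [9] ordered finitely many trials by the ratio of reward to termination probability. Denardo, Rothblum and Van der Heyden [3] extended this rule to a finite forest with binary outcomes. Their theorem was generalized in [10] and by Sethuraman and Tsitsiklis [12]. Search for a prize on a finite tree is treated in [1, 17].

Infinite horizons are usually handled by discounting, which amounts to termination at a geometric time. This is the setting of Gittins and Jones [7] and of the branching bandits of Weiss [15] and of [8]. Sonin [13] studied state-dependent termination. Dumitriu, Tetali and Winkler [5] minimized the cost of driving one of several chains to a target.

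The most general undiscounted theorems that we know concern arms which do not branch. Scully and Terenin [11, Assumption 3.3] allow general state spaces, and require each arm to terminate almost surely with integrable total absolute reward. Cowan, Katehakis and Ross [2] allow non-Markov arms, and also require almost sure termination. They show by an example that otherwise an optimal strategy may not exist, and leave this phenomenon for further research [2, Section 3]. We analyse it below, with branching, for the total reward criterion.

## 3 Infinite Forest (IF) model. Formulation and results

Each edge has a type in a standard Borel space, and we use one letter for an edge and its type. The data are a Borel reward $r(e)\in\mathbb R$, a Borel probability $q(e)\in[0,1]$, and a kernel $p(e,dD)$ of mass $1-q(e)$ on finite, possibly empty, lists of types.

A finite list $x$ generates a random forest $F(x)$, whose roots $x$ form generation 0. Independently of the others, an edge $e$ is *terminal* and childless with probability $q(e)$, and otherwise has a list $D$ of children drawn from $p(e,\cdot)$. We write $T(e)$ for the tree rooted at $e$. Edges are labelled by their positions in the forest, so the set of labels is countable.

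A state is a finite list of available edges or the absorbing state $x_*$. We denote the union of lists by $+$. Testing $e$ in the state $y+e$ pays $r(e)$, and leads to $x_*$ if $e$ is terminal and to $y+D$ otherwise. The quit action $e_*$ leads to $x_*$, and we set $r(e_*)=q(e_*)=0$.

Strategies may be randomized and history dependent. Let $X_n$ and $A_n$ be the states and actions, and let $\tau\le\infty$ be the hitting time of $x_*$. Sums over time run over $n<\tau$, and functions of the state vanish at $x_*$. Throughout we impose the general convergence condition of total reward theory [6].

**Assumption W.** The function $W(x)=\sup_\pi E_x^\pi\sum r^+(A_n)$ is finite on single edges.

By Lemma 2 it is then finite on all states, so $R^\pi(x)=E^\pi_x\sum r(A_n)\in[-\infty,\infty)$ is well defined.

**Problem A$(c)$**, $c\in\mathbb R$. *Maximize $J^\pi(x,c)=R^\pi(x)+cP_x^\pi(\text{quit})$.* Its value is $V(x,c)$. Problem A is the case $c=0$, with value $V(x)$.

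**Problem B.** *Maximize $R^\pi(x)$ over strategies that quit only in the empty state.* Its value is $V_B(x)$.

We define $\alpha(e)$ by (1), with the supremum over all strategies that begin by testing $e$, and with

$$Q^\pi(e)=1-P^\pi_e(\text{quit})=P_e^\pi(\text{termination})+P_e^\pi(\tau=\infty). \tag{2}$$

A ratio $R/0$ is $+\infty$ if $R>0$ and $-\infty$ otherwise. Thus $\alpha(e)>c$ if and only if $V(e,c)>c$. On a finite forest this is the index of [10], up to conventions for a zero denominator.

An *index strategy* tests only edges whose index is maximal among those available. In Problem A$(c)$ it must also test only indices $\ge c$, and quit only when all available indices are $\le c$. A *priority rule* (PR) gives each edge a rank in a linearly ordered set, depending only on its label and on the types along its path from the root. It tests the highest available edge, as long as that edge is above a fixed cutoff.

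Let $F_t(x)$ consist of those edges of $F(x)$ which, together with all their ancestors, have index greater than $t$. Put

$$s_x(t)=\begin{cases}P\{F_t(x)\text{ has no terminal edge}\},&t\ge0,\\ P\{F_t(x)\text{ is finite and has no terminal edge}\},&t<0.\end{cases} \tag{3}$$

Then $s_x=\prod_{e\in x}s_e$. Put also $h(e)=\lim_{c\to\infty}(V(e,c)-c)$ and $h(x)=\sum_{e\in x}h(e)$.

Let $\Xi$ be the event that $F(x)$ is finite and has no terminal edge, and let $\rho=P(\Xi)$. Call $e$ *dead* if $\alpha(e)=-\infty$. Set $\kappa(e)=-r(e)-\int p(e,dD)V(D)$ for dead edges and $\kappa(e)=0$ for all others.

For one of the statements we need every trial to be risky or costly.

**Assumption P.** For every $e$, either $q(e)>0$ or $r(e)<0$.

In Theorem 1(c), (d) and Theorem 2, statements about Problem B assume $V_B(x)>-\infty$, since otherwise all strategies are optimal. For that problem $c^+$ means $0$.

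**Theorem 1.** *Let Assumption W hold.*

(a) *The values are*

$$V(x,c)=c+h(x)+\int_c^\infty(1-s_x(t))\,dt, \tag{4}$$

$$V_B(x)=V(x)-\int_{-\infty}^0(s_x(t)-\rho)\,dt-E\Big[\sum_{v\in F(x)}\kappa(v);\,\Xi\Big]. \tag{5}$$

(b) *For every $x$ and $\varepsilon>0$, each of Problems A$(c)$ and B has an $\varepsilon$-optimal PR.*

(c) *In each of these problems, an index strategy $\pi$ falls short of the value by exactly*

$$\Lambda^\pi=\lim_{n\to\infty}E_x^\pi V(X_n,c^+).$$

(d) *Under Assumption P, the optimal strategies are precisely the index strategies with $\Lambda^\pi=0$, up to null sets.*

The loss has a pathwise description under a stronger integrability condition.

**Assumption H.** There is $b_0\ge0$ such that $w(e)=E\sum_{v\in T(e)}(r(v)-b_0q(v))^+<\infty$ for all $e$.

This implies Assumption W, because $E^\pi\sum q(A_n)\le1$. It holds, for example, if $r\le b_0q$.

On $\{\tau=\infty\}$ let $Y$ be the set of edges which become available and are never tested. On $\{\tau<\infty\}$ let $Y=\emptyset$. We use (4), with infinite sums and products, to define $V$ on countable sets of edges.

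**Theorem 2.** *Under Assumption H, the loss of an index strategy is*

$$\Lambda^\pi=E_x^\pi\big[V(Y,c^+);\,\tau=\infty\big]. \tag{6}$$

*Hence it is optimal in Problem B, or in Problem A$(c)$ with $c\le0$, if and only if $Y$ almost surely contains no edge of positive index. For $c>0$ it is optimal if and only if $\tau<\infty$ almost surely.*

Together with Theorem 1(d), this is a criterion for the existence of an optimal strategy under Assumptions H and P.

**Corollary 1.** *Every index strategy is optimal in its problem in each of the following cases:*

(i) *Assumption H holds, and almost surely $\sum(q(v)+|r(v)|)=\infty$ along every infinite path of $F(x)$;*

(ii) *$r\le0$, with no other condition.*

Case (i) covers finite forests, discounted branching bandits with bounded rewards, and the terminating chains of [11]. For $x=e$ and finite $c=\alpha(e)$ it gives $R^\pi(e)=\alpha(e)Q^\pi(e)$, which corresponds to the auxiliary Problem C of [10].

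## 4 The main idea and three elementary situations

For $t<\alpha(e)$ the functions (3) satisfy $s_e(t)=\int p(e,dD)\prod_{f\in D}s_f(t)$. On a finite forest this system has one solution. On an infinite forest it may have many, like the extinction equation of a branching process.

Formula (3) selects the *largest* solution for $t\ge0$ and the *smallest* for $t<0$. If quitting is rewarded, the DM can interrupt a long run and collect the reward. If quitting is penalized, an endless run lets her avoid the penalty. An infinite path therefore acts like a terminal edge of index zero.

*Situation (a): no optimal strategy.* This is a version of the example in [2]. Take a path $e_1,e_2,\dots$ with $q(e_n)=4^{-n}$ and $r(e_n)=2q(e_n)$, where a non-terminal $e_n$ has the single child $e_{n+1}$. Add a leaf $f$ with $q(f)=r(f)=1$, and let $x=(e_1,f)$. The path terminates with probability $\theta<1/3$.

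Here $\alpha(e_n)=2$ and $\alpha(f)=1$. The index strategy never tests $f$ and earns $2\theta$. Switching to $f$ late gives nearly $V(x)=1+\theta$. The loss is $1-\theta$, as (6) predicts, and by Theorem 1(d) no strategy is optimal.

*Situation (b): finite forests give the wrong index.* Change the signs of all rewards in (a), and consider Problem B. In every finite truncation the path edges have index $-2$ and $f$ has index $-1$. The limiting rule tests $f$ and earns $-1$. Staying on the path earns $-2\theta>-1$. Definition (2) gives $\alpha(e_n)\ge-2\theta$ and so makes the right choice.

*Situation (c): Assumption H cannot be replaced by W in Theorem 2.* Let $r(e_n)=0$ and $q(e_n)=1/2$. A non-terminal $e_n$ has children $e_{n+1}$ and $f_{n+1}$, where $q(f_m)=1$ and $r(f_m)=2^m(1-1/m)$. Then $W(e_n)=\alpha(e_n)=2^n>\alpha(f_m)$ for $m\le n$. Starting from $e_1$, the index strategy tests only the edges $e_n$. It terminates almost surely and earns $0$, although $V(e_1)=2$.

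## 5 Auxiliary results

A *profile* is a finite function $c\mapsto h+\int_c^\infty(1-s(t))\,dt$, where $h\ge0$ and $s$ is nondecreasing and right-continuous with values in $[0,1]$. Equivalently, it is a nonnegative convex function with slopes in $[-1,0]$.

Suppose that every edge carries a profile $U(e,\cdot)$ with components $h(e)$ and $s_e$. Put $\alpha(e)=\sup\{c:U(e,c)>0\}$, with $\sup\emptyset=-\infty$. For now $h$, $s$ and $\alpha$ have this meaning; Section 6 identifies them with the quantities of Section 3. For a list $x$ set $h(x)=\sum_{e\in x} h(e)$, $s_x=\prod_{e\in x} s_e$, and

$$U(x,c)=h(x)+\int_c^\infty(1-s_x)\,dt,\qquad \Phi(x,c)=c+U(x,c). \tag{7}$$

Note that $U(x,c)\le\sum_{e\in x}U(e,c)$, and that $U$ does not decrease when edges are added. Put

$$K(e,c)=r(e)-cq(e)+\int p(e,dD)\,U(D,c),\qquad g_e(t)=\int p(e,dD)\,s_D(t).$$

The profiles are *consistent at $e$* if $U(e,\cdot)=K(e,\cdot)^+$. The right derivative of $K(e,\cdot)$ is $g_e-1$, so consistency gives

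$$s_e(t)=g_e(t)\ \text{ for }t<\alpha(e),\qquad s_e(t)=1\ \text{ for }t\ge\alpha(e). \tag{8}$$

For $x=y+e$ define the *gaps*

$$\Delta_c(x,e)=\Phi(x,c)-r(e)-\int p(e,dD)\,\Phi(y+D,c),\qquad\Delta_c(x,e_*)=U(x,c).$$

For $c<0$ put $G_c(x)=\int_c^0s_x\,dt=\Phi(x,0)-\Phi(x,c)$. Let $\delta_c(x,a)$ be the expected decrease of $G_c$ under the action $a$. Thus $\delta_c(x,e_*)=G_c(x)\le|c|$, and $\delta_c=\Delta_0-\Delta_c$ for tests.

**Lemma 1.** *Let the profiles be consistent at $e$, and let $x=y+e$. Then*

$$\Delta_c(x,e)=K(e,c)^-+q(e)h(y)+\int_{c\vee\alpha(e)}^\infty(1-s_y)(1-g_e)\,dt. \tag{9}$$

*In particular, gaps are nonnegative. They vanish for the actions of an index strategy in Problem A$(c)$. For $c<0$,*

$$0\le\delta_c(x,e)\le r^-(e),\qquad\text{and}\qquad \delta_c(x,e)=0\ \text{ if }\alpha(e)\ge0. \tag{10}$$

Proof. Since $1-s_ys_D=(1-s_D)+(1-s_y)s_D$,

$$U(y+D,c)=U(D,c)+h(y)+\int_c^\infty(1-s_y)s_D\,dt.$$

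Apply this once with $D=(e)$ and once under the integral $\int p(e,dD)$. Subtraction gives

$$\Delta_c(x,e)=U(e,c)-K(e,c)+q(e)h(y)+\int_c^\infty(1-s_y)(s_e-g_e)\,dt,$$

which is (9) by (8).

Suppose $\alpha(e)$ is maximal in $x$ and $\alpha(e)\ge c$. Then $K(e,c)\ge0$. If $\alpha(e)<\infty$, then $h(y)=0$ and $s_y=1$ on $[\alpha(e),\infty)$. If $\alpha(e)=\infty$, then $K(e,\cdot)$ is everywhere positive, which forces $q(e)=0$. In both cases (9) vanishes. The gap of quitting vanishes exactly when all indices are at most $c$.

Finally, $\delta_c(x,e)=\int_c^0s_y(s_e-g_e)\,dt$. By (8) it is nonnegative, and it is zero if $\alpha(e)\ge0$. The function $K^-=U-K$ has right derivative $s_e-g_e$, so $\delta_c(x,e)\le K(e,0)^-\le r^-(e)$. ∎

We next introduce *bounded models* $M_n$. An edge is permitted in $M_n$ if its generation is less than $n$ and its path from the root uses only the first $n$ children of each edge. Only permitted edges may be tested, and they pay $\min(r,n)$. Different roots may be given different values of $n$.

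Forbidden edges get the zero profile. Permitted edges get the profile $K^+$, computed backwards from the last generation with the rewards $\min(r,n)$. We mark these profiles by a subscript $n$.

**Lemma 2.** (a) *In a bounded model, Problem A$(c)$ has value $c+U_n(x,c)$, and index strategies are optimal.*

(b) *The function $W$ is Borel, $W(x)\le\sum_{e\in x}W(e)$, and $E_x^\pi W(X_i)\le W(x)$ for all $\pi$ and $i$.*

(c) *As $n\to\infty$, the numbers $h_n(e)$ increase and the functions $s_{n,e}$ decrease on $[0,\infty)$. Their limits define Borel profiles on $[0,\infty)$ which are consistent there. For these profiles $\Phi(x,c)=V(x,c)$ when $c\ge0$, and the first line of (3) holds.*

The proof is in the Appendix. The next lemma supplies the boundary condition for negative $c$.

**Lemma 3.** *The profiles of Lemma 2(c) extend to consistent Borel profiles on $\mathbb R$ with the following property. If $c<0$ and $R^\pi(x)>-\infty$, then $E_x^\pi G_c(X_n)\to0$.*

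Proof. Extend each profile to a profile $U^0$ by setting $s_e^0=0$ on $(-\infty,0)$. Define $U^{k+1}=(K^k)^+$, where $K^k$ is computed from $U^k$. All these profiles agree on $[0,\infty)$.

We claim that $s^k_e$ increases with $k$. Clearly $s^1\ge s^0$. If $s^k\ge s^{k-1}$ for all edges, then $g^k\ge g^{k-1}$ and $K^k\le K^{k-1}$. Hence $\alpha^{k+1}\le\alpha^k$, and (8) gives $s^{k+1}\ge s^k$.

So $U^k(e,\cdot)$ decreases to a profile $U(e,\cdot)$, with $s_e=\lim s_e^k$ almost everywhere. By bounded convergence $U^k(D,c)\downarrow U(D,c)$ for every list $D$. Since $U^k(D,c)\le U(D,0)+|c|$, consistency passes to the limit.

Now fix $\pi$ and $c<0$. We have $EG_c(X_n)=G_c(x)-E\sum_{i<n}\delta_c(X_i,A_i)$, so it suffices to prove

$$G_c(x)=E\sum_i\delta_c(X_i,A_i). \tag{11}$$

Fix $k$, and give each edge of generation $j\le k$ the profile $U^{k-j}$. These profiles are consistent at every edge of generation less than $k$. Let $G_c^k$ and $\delta_c^k$ be computed from them. Let $\theta_k\ge k$ be the first time at which an edge of generation $k$ is available.

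Generations are finite, so $\theta_k\wedge\tau<\infty$. At that time $G^k_c$ vanishes, because either the state is $x_*$ or one factor is $s^0=0$. Since $G^k_c$ is bounded,

$$G^k_c(x)=E\sum_{i<\theta_k\wedge\tau}\delta^k_c(X_i,A_i).$$

As $k\to\infty$, we have $G_c^k\to G_c$ and $\delta^k_c(X_i,A_i)\to\delta_c(X_i,A_i)$ for each $i$. By (10), the $i$-th term is at most $r^-(A_i)+|c|\mathbf 1\{A_i=e_*\}$. The sum of these bounds is integrable because $R^\pi(x)>-\infty$. Dominated convergence gives (11). ∎

From now on, profiles without an index $n$ or $k$ are those of Lemma 3.

**Lemma 4.** *For every $\pi$ and real $c$, we have $R^\pi(x)>-\infty$ if and only if $E_x^\pi\sum\Delta_c(X_n,A_n)<\infty$. In that case*

$$\Phi(x,c)-J^\pi(x,c)=E_x^\pi\sum\Delta_c(X_n,A_n)+\lim_{n\to\infty}E^\pi_xV(X_n,c^+), \tag{12}$$

*and the limit exists.*

Proof. Let $r_i$ be the payoff at step $i$, equal to $c$ for quitting. We have $|\Phi(\cdot,c)|\le|c|+W$, so by Lemma 2(b) the variables $\Phi(X_n,c)$ are bounded in $L^1$. The definition of the gaps gives

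$$\Phi(x,c)=E\sum_{i<n}\big(r_i+\Delta_c(X_i,A_i)\big)+E\Phi(X_n,c). \tag{13}$$

Since $E\sum r_i^+<\infty$, the sums $E\sum r_i^-$ and $E\sum\Delta_c$ are finite together. If they are finite, let $n\to\infty$. This proves (12) for $c\ge0$. For $c<0$ use $\Phi(X_n,c)=V(X_n)-G_c(X_n)$ and Lemma 3. ∎

## 6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.**

*Step 1. A nearly optimal PR.* For $c\ge0$, statement (b) follows from Lemma 2 by using an index rule of $M_n$ with $n$ large. We now construct a PR $\pi^\varepsilon$ for $c<0$ and for Problem B.

Choose numbers $\varepsilon(v)>0$, one for each label, with sum $\varepsilon$. Call $e$ *positive* if $\alpha(e)>0$. For such an edge, build bounded models on $T(e)$, and let $n(e)$ be the least $n$ with

$$U_n(e,0)>0,\qquad V(e)-U_n(e,0)\le\varepsilon(e).$$

We divide the positive edges into *blocks*. A positive edge which is a root, or whose parent is not positive, heads a block of level 1. Now let $v$ be a positive edge whose parent lies in a block of level $j$ with head $e$. If $v$ has positive index in the model $M_{n(e)}$ on $T(e)$, it joins that block. Otherwise it heads a block of level $j+1$.

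The rule $\pi^\varepsilon$ puts positive edges first. Among them it prefers lower levels, and within a level it prefers larger indices in the bounded models. The remaining edges are ordered by $\alpha$, with cutoff $c$ in Problem A$(c)$. Ties are broken by labels. Apart from its tests of positive edges, $\pi^\varepsilon$ acts as an index strategy.

Divide time into rounds. If no positive edge is available, a round begins with one step of the index strategy. After this optional step, the available positive edges form a list $z$ of heads of a single level, and the current state has value $V(z)$. The rest of the round tests their blocks.

By Lemma 2(a), this part of the round has length bounded in terms of $z$, and it earns at least the value of Problem A in the bounded model on $z$. On $[0,\infty)$,

$$0\le\prod_{e\in z} s_{n(e),e}-\prod_{e\in z} s_e\le\sum_{e\in z}(s_{n(e),e}-s_e).$$

So that value is at least $V(z)-\sum_{e\in z}\varepsilon(e)$. By (13) with $c=0$, the gaps $\Delta_0$ of these tests, together with $V$ at the end of the round, have conditional mean at most $\sum_{e\in z}\varepsilon(e)$.

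Each edge is a head in at most one round. If $T_m$ is the end of round $m$, it follows that

$$E\sum_{n:\,A_n\text{ positive}}\Delta_0(X_n,A_n)+\sum_mEV(X_{T_m})\le\varepsilon. \tag{14}$$

Suppose $R^{\pi^\varepsilon}(x)>-\infty$, so that rewards and gaps have integrable sums. Applying (13) conditionally within each round gives

$$V(x)=E\sum_{n<T_m}\big(r(A_n)+\Delta_0(X_n,A_n)\big)+EV(X_{T_m}).$$

Here $T_m\ge m\wedge\tau$, and the last term tends to zero by (14). Comparing the limit with (12) at $c=0$, we obtain

$$R^{\pi^\varepsilon}(x)>-\infty\quad\Longrightarrow\quad\lim_n EV(X_n)=0. \tag{15}$$

*Step 2. Problem A$(c)$.* Let $c<0$. Lemma 4 gives $J^\pi\le\Phi$ for all $\pi$. For $\pi^\varepsilon$, Lemma 1 and (14) give $E\sum\Delta_c\le\varepsilon$. So its reward is finite, and (12) and (15) give $J^{\pi^\varepsilon}\ge\Phi-\varepsilon$.

Thus $V(x,c)=\Phi(x,c)$ for all real $c$. In particular, $\alpha$ and $h$ are those of Section 3, and (b) holds. An index strategy has zero gaps, so Lemma 4 proves (c).

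For (4) it remains to check the second line of (3). Fix $t<0$, and use an index strategy that tests only indices greater than $t$. It quits if and only if $F_t(x)$ is finite and has no terminal edge. By (8), $s_{X_n}(t)$ is a martingale up to the moment of quitting, and it equals 1 at that moment. Hence

$$s_x(t)=P(\text{quit before time }n)+Es_{X_n}(t).$$

This strategy has zero gaps $\Delta_t$, and therefore a finite reward. Since $|t|s_{X_n}(t)\le G_t(X_n)$, the last term tends to zero by Lemma 3.

*Step 3. Problem B.* Denote the integral in (5) by $L_1$ and the last expectation by $L_2$. An admissible strategy quits exactly on $\Xi$, and it does so in the empty state, with zero gap. For tests, $\Delta_c=\Delta_0-\delta_c$ decreases to a limit $\Delta_B\ge0$ as $c\downarrow-\infty$. Also,

$$\Phi(x,c)-c\rho=V(x)-\int_c^0(s_x-\rho)\,dt.$$

If $R^\pi(x)>-\infty$, then (12) and dominated convergence give

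$$V(x)-L_1-R^\pi(x)=E\sum\Delta_B(X_n,A_n)+\lim_nEV(X_n). \tag{16}$$

Conversely, $R^\pi(x)>-\infty$ whenever $L_1$ and $E\sum\Delta_B$ are finite. Indeed, the sum of $\delta_c$ over all tests has mean at most $G_c(x)-|c|\rho\le L_1$. Hence $E\sum\Delta_0\le E\sum\Delta_B+L_1$, and Lemma 4 applies.

If $e$ is dead, then $K(e,\cdot)$ is convex and nonpositive on $\mathbb R$, and so is constant. Thus $g_e=1$ and $q(e)=0$, and (9) gives $\Delta_B=\kappa(e)\ge0$. Every edge is tested on $\Xi$, so

$$E\sum\Delta_B=L_2+E\Big[\sum\kappa(A_n);\,\Xi^c\Big]+E\sum_{n:\,A_n\text{ not dead}}\Delta_B(X_n,A_n). \tag{17}$$

If $L_1+L_2=\infty$, then (16) shows that every strategy has reward $-\infty$, and (a) and (b) hold. Suppose $L_1+L_2<\infty$. Then (16) and (17) give $V_B\le V-L_1-L_2$.

Consider a strategy that tests a dead edge only when all available edges are dead. If it ever does so, then every $F_t(x)$ is finite and has no terminal edge. The event that all $F_t(x)$ have this property contains $\Xi$. Its probability is at most $\inf_ts_x(t)$, which equals $\rho$ because $L_1<\infty$. So the middle term of (17) vanishes for such a strategy.

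This applies both to index strategies and to $\pi^\varepsilon$. The last term of (17) is zero for the former, and at most $\varepsilon$ for the latter. Both therefore have finite rewards. Now (15) and (16) prove (5), (b) and (c).

*Step 4. Necessity.* Let Assumption P hold. Backward induction gives $h_n=0$ in every bounded model, so $h=0$ by Lemma 2(c). Hence $\lim_{c\to\infty}K(e,c)<0$ for every $e$, and $\alpha(e)<\infty$. By convexity and monotonicity, $K(e,c)<0$ for all $c>\alpha(e)$. If $\alpha(e)$ is finite, then $K(e,\cdot)$ has a negative right derivative there, so $g_e<1$ on a right neighbourhood of $\alpha(e)$.

Suppose $\Delta_c(y+e,e)=0$. The first term of (9) gives $\alpha(e)\ge c$. The third term, together with the monotonicity of $s_y$, gives $s_y=1$ on $(\alpha(e),\infty)$. Since $h(y)=0$, all indices in $y$ are at most $\alpha(e)$. By (12), an optimal strategy in Problem A$(c)$ has zero gaps almost surely. It is therefore an index strategy.

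In Problem B, optimality forces the last two terms of (17) to vanish. For an edge which is not dead, $\Delta_B=\Delta_{\alpha(e)}$ by (9), so the preceding argument applies. For a dead edge, $\kappa(e)=-r(e)>0$. Suppose it is tested while an edge $f$ which is not dead is available. Then $\Xi^c$ has conditional probability at least $1-s_f(t)>0$, for any $t<\alpha(f)$. So such a test occurs with probability zero. Together with (c), this proves (d). ∎

**Proof of Theorem 2.** Generate the forest from independent uniform variables, one for each label. For a finite set of labels, the event that none of them is ever tested and that the history lies in a given set does not depend on their variables. Hence, given the whole history, the trees $T(e)$, $e\in Y$, are independent and have their original laws. The same is true for $e\in X_n$, given the history up to time $n$.

Put $a=c^+$. Since $V(X_n,a)=a\mathbf 1\{n<\tau\}+U(X_n,a)$, we must show that $EU(X_n,a)\to EU(Y,a)$. The sets $X_n\cap Y$ increase to $Y$, so $\liminf EU(X_n,a)\ge EU(Y,a)$.

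For the opposite bound take $b\ge a\vee b_0$. By (7) and subadditivity,

$$U(X_n,a)\le\int_a^b(1-s_{X_n})\,dt+\sum_{e\in Y}U(e,b)+\sum_{e\in X_n\setminus Y}w(e). \tag{18}$$

We used $U(e,b)\le w(e)$, which follows from $R^\pi-bQ^\pi\le E^\pi\sum(r-bq)(A_n)$.

Suppose $\tau=\infty$ and $F_t(X_n)$ has a terminal edge. That edge is never tested. The first never-tested edge on the path to it lies in $Y$, so $F_t(Y)$ has a terminal edge too. By (3),

$$E\big[1-s_{X_n}(t);\,n<\tau\big]\le P(n<\tau<\infty)+E\big[1-s_Y(t)\big],\qquad t\ge0.$$

Thus the mean of the first term in (18) has upper limit at most $E\int_a^b(1-s_Y)\,dt$.

The forests $F(X_n)$ decrease to $F(Y)$. By Assumption H and dominated convergence,

$$E\sum_{e\in X_n}w(e)\to E\sum_{e\in Y}w(e)<\infty.$$

By monotone convergence, $E\sum_{e\in X_n\cap Y}w(e)$ has the same limit. So the mean of the last term in (18) tends to zero.

Finally let $b\to\infty$. The mean of the middle term decreases to $Eh(Y)$ by dominated convergence. This proves (6). The criteria follow, since $V(Y)>0$ exactly when $Y$ contains an edge of positive index, and $V(Y,c)\ge c$. ∎

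**Proof of Corollary 1.** If the value is $-\infty$, there is nothing to prove. Otherwise an index strategy has a finite reward, so $\sum(q+|r|)(A_n)<\infty$ almost surely. By König's lemma, an endless run tests every edge of some infinite path. In case (i) this gives $\tau<\infty$ almost surely.

In case (ii), Assumption H holds and no index is positive. For $c>0$ an index strategy then quits at once. In both cases Theorem 2 applies. ∎

## 7 Connection with the Gittins index and concluding remarks

Introduce a discount factor $\beta<1$ through an independent clock, which ends the process after each test with probability $1-\beta$. This replaces $p$ by $\beta p$ and $q$ by $1-\beta(1-q)$. Let $\alpha_\beta$ be the index in the resulting model. For a Markov chain with $q=0$, the number $(1-\beta)\alpha_\beta$ is the classical Gittins index.

Situation (b) shows that truncating the forest need not recover $\alpha$. Letting the discounting vanish does recover it.

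**Proposition 1.** *Under Assumptions W and P, $\alpha_\beta(e)\to\alpha(e)$ as $\beta\uparrow1$.*

Proof. We first show that $V_\beta(x,c)\to V(x,c)$. Dominated convergence for a fixed strategy of finite reward gives $\liminf V_\beta\ge V$. For $c\ge0$ we have $V_\beta\le V$, since the DM can simulate the clock and quit when it rings.

For $c<0$, use the profiles $U^{k-j}$ and the time $\theta_k$ from the proof of Lemma 3, and let $\Phi^k$ be the corresponding function (7). Stop any strategy at the earliest of $\theta_k$, $\tau$ and the ringing of the clock. By Lemma 1 and Fatou's lemma, the payoff up to that time, plus $\Phi^k$ at that time, has mean at most $\Phi^k(x,c)$.

At time $\theta_k$ the remaining payoff has conditional mean at most $V(X_{\theta_k})=\Phi^k(X_{\theta_k},c)$. If the clock has rung, the remaining payoff is $0\le\Phi^k+|c|$. Let $N_k$ be the number of edges of generation less than $k$. Then

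$$V_\beta(x,c)\le\Phi^k(x,c)+|c|\,E(1-\beta^{N_k}).$$

Letting $\beta\uparrow1$ and then $k\to\infty$ gives $\limsup V_\beta\le V$.

Now $K_\beta(e,c)=r(e)-c+\beta\int p(e,dD)V_\beta(D,c)$ and $|V_\beta|\le|c|+W$. Hence $K_\beta\to K$ by dominated convergence. By Step 4 of the proof of Theorem 1, $K(e,\cdot)$ is positive to the left of $\alpha(e)$ and negative to the right of it. The claim follows. ∎

Definition (2) matters even when termination is impossible. If $q=0$ and $r<0$ everywhere, then every finite-forest index is $-\infty$. Problem B then asks for the cheapest way to run forever or to exhaust the forest, and Corollary 1(ii) solves it.

Three limitations should be noted. As in [10], utility is linear. The integrability hypothesis of [2] is on the supremum of an arm's accumulated payoff and allows conditionally convergent rewards, which we do not cover. Finally, without Assumption P, formulas (9), (12), (16) and (17) still describe all optimal strategies, but these may test riskless edges out of index order. We have not proved that in this case the existence of an optimal strategy implies the existence of an optimal index strategy.

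## 8 Appendix

Proof of Lemma 2. In a bounded model an edge has at most $n$ permitted children, and rewards are at most $n$. By backward induction every $K_n(e,\cdot)$ is finite and convex, with slopes in $[-1,0]$. So $K_n^+$ is a profile, and it is Borel in the type. Lemma 1 shows that $c+U_n$ solves the Bellman equation, with equality for index actions. The number of tests is bounded, and (a) follows.

Let $F_{n,t}(x)$ be defined like $F_t(x)$, using the indices of $M_n$. Iterating (8) gives

$$s_{n,x}(t)=P\{F_{n,t}(x)\text{ has no terminal edge}\}. \tag{19}$$

Let $c\ge0$. Every strategy in $M_n$ ends, so its payoff is

$$c+E\sum_i\big(\min(r,n)-cq\big)(A_i).$$

Thus $U_n(x,c)$ increases with $n$ and is at most $V(x,c)-c$.

Given any strategy $\pi$, let $\pi_n$ follow $\pi$ and quit when $\pi$ calls for a forbidden edge. The number of tests made by $\pi_n$ increases to the number made by $\pi$. Apply monotone convergence separately to $\min(r^+,n)$, $r^-$ and $q$. The payoff of $\pi_n$ in $M_n$ then tends to

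$$R^\pi(x)+c\big(1-P^\pi_x(\text{termination})\big)\ge J^\pi(x,c).$$

Therefore

$$U_n(x,c)\uparrow V(x,c)-c,\qquad c\ge0. \tag{20}$$

This argument requires either $W(x)<\infty$ or nonnegative rewards. We first apply it to the rewards $r^+$ with $c=0$. It shows that $W$ is Borel and that $W(x)\le\sum_{e\in x}W(e)<\infty$. By monotone convergence, the Bellman inequalities of the bounded models give

$$W(y+e)\ge r^+(e)+\int p(e,dD)\,W(y+D).$$

This proves (b), and it justifies (20) for the rewards $r$.

The same argument applies to the tree of any edge $v$ of $F(x)$, since the permitted edges exhaust that tree. So the profile of $v$ in $M_n$, evaluated at $t\ge0$, increases to $V(v,t)-t$. Hence $F_{n,t}(x)\uparrow F_t(x)$.

By (19), $s_{n,x}(t)$ decreases to the probability in the first line of (3). That probability is right-continuous in $t$, because $F_t=\bigcup_{t'>t}F_{t'}$. The numbers $h_n(e)=\lim_{c\to\infty}U_n(e,c)$ increase with $n$. Monotone convergence in (7) now identifies the limit in (20) with $U(x,c)$. Monotone convergence in $U_n=K_n^+$ gives consistency. This proves (c). ∎
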